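# Support Vector Networks with a Wide Gap: Learning across a Spin Glass Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many examples a support vector machine (SVM) needs when the gap $2\gamma$ between the classes grows with the dimension $N$ of the binary inputs. The kernel is odd, with lowest degree $p\ge3$. The teacher has Gaussian weights, so its field is a spin glass Hamiltonian, with a critical inverse temperature $g_c$. For $\gamma\to\infty$ and $\gamma/\sqrt N\to g<g_c$, we find the exact learning curve, on the scale of $N^p/\gamma^4$ examples, and prove that no algorithm does better. For $g$ between $g_c$ and the ground state energy, and kernels with sufficiently many degrees, a number $m$ of examples independent of $N$ suffices. With a small output threshold, the error then tends to $\Gamma(m+\zeta)/(2\Gamma(\zeta)\,m!)$, which decays like $m^{\zeta-1}$. Here $\zeta$ is the mass of the Parisi measure at zero overlap. If, moreover, $p$ is large in terms of the inverse temperature that corresponds to the gap, no threshold is needed and this curve is optimal too.

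PACS numbers: 87.10.+e, 05.90.+m, 75.10.Nr

---

Statistical Mechanics describes learning through the typical behavior of a student trained by a random teacher [1,2]. When training is a convex problem, the space of solutions is connected, and the replica symmetry breaking known from spin glasses is not expected to play a role.

Support vector machines [3] are the standard nonlinear learners of this kind. Dietrich, Opper and Sompolinsky [4] used the replica method to compute their learning curves for a random polynomial teacher. They found that the part of degree $p$ is learnt from order $N^p$ examples. They also removed all inputs at which the teacher's field is smaller than $\gamma$ in modulus. For fixed $\gamma$, this gap speeds up the final decay of the error but leaves the scales unchanged. Rigorous work on polynomial scales has since treated kernel regression [5] and convex losses at the quadratic scale [6], without a gap. Widely separated classes have been studied for sub-Gaussian mixtures in $M$ dimensions, where the error of an overparametrized SVM is bounded by $\exp(-cm\gamma^4/M)$ [7].

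In this letter we ask what happens when the gap of Ref. [4] is opened as far as it will go. The teacher's field is a mixed $p$-spin Hamiltonian [8], so a gap of order $\sqrt N$ confines the *data* to the low energy states of a spin glass. For the kernels defined below, we prove that the scale suggested by mixture models is correct all the way to the glass transition, and that the SVM is Bayes optimal there. Beyond the transition, for kernels with sufficiently many degrees, the number of examples needed falls from order $N^{p-2}$ to order one. Replica symmetry breaking then sets the exponent of the learning curve, although training remains convex.

To define the model, let $k(t)=\sum_jk_jt^j$ be odd, with $k_j\ge0$, $k(1)=1$, $k(2)<\infty$ and lowest degree $p\ge3$. For $x\in\{-1,1\}^N$ and $\rho\subseteq\{1,\dots,N\}$, put $x_\rho=\prod_{i\in\rho}x_i$. The features are $\Psi_\rho(x)=\sqrt{\Lambda_\rho}\,x_\rho$, with $\Lambda_\rho=c_Nk_{|\rho|}/\binom N{|\rho|}$, where $c_N=1+O(2^{-N})$ makes $\sum_\rho\Lambda_\rho=1$. The kernel depends only on the overlap $R=x\cdot y/N$:
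$$K(x,y)=\Psi(x)\cdot\Psi(y)=c_N\sum_{j\le N}k_jQ_j(R).\tag{1}$$
Here $Q_j$ is the mean of $x_\rho y_\rho$ over $|\rho|=j$. Induction on the recurrence $(N-j)Q_{j+1}=NRQ_j-jQ_{j-1}$ gives
$$|Q_j-R^j|\le j^2/N,\qquad |Q_j|\le e^2\big(|R|+\sqrt{j/N}\big)^j\quad\text{for } j\le\sqrt N.\tag{2}$$
It follows that $K=k(R)+O(1/N)$, and that
$$|K|\le C(|R|+N^{-1/2})^p,\qquad s^2:=\sum_\rho\Lambda_\rho^2\sim \frac{p!\,k_p^2}{N^p},\qquad\max_\rho\Lambda_\rho=O(s^2).\tag{3}$$
Unlike $k(R)$ itself, $K$ has no components of degree below $p$.

The teacher's field is $H(x)=B\cdot\Psi(x)$, and $H_j$ denotes its part of degree $j$. We take the $B_\rho$ to be independent standard Gaussians, whereas Ref. [4] uses random signs. Training and test inputs are uniform on $\{|H|\ge\gamma\}$, with labels $\sigma=\operatorname{sign}H$. Since $H$ is odd, $y=\sigma x$ is uniform on
$$S=\{y:H(y)\ge\gamma\},$$
and $\sigma$ is an independent fair coin. In the cases we study, $S$ is empty only with vanishing probability.

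We write $y^1,\dots,y^m$ for the examples and $y^0$ for the test point. The SVM finds the shortest vector $w$ with $w\cdot\Psi(y^\mu)\ge1$ for all $\mu$. It predicts $\operatorname{sign}(w\cdot\Psi(x))$, breaking ties at random. Its error probability, averaged over teacher and examples, is $\epsilon_g$. The smallest such error of any algorithm that knows $k$ and $\gamma$ is the Bayes error $\epsilon_B$.

The phases are determined by the free energy
$$F(\beta)=\lim_{N\to\infty}\frac1N\,\mathbb E\ln\sum_xe^{\beta\sqrt NH(x)}.$$
We use three known facts about it. They are stated in the literature for the covariance $k(R)$, and a change of $O(1/N)$ does not affect the limit.

(i) $F$ exists and is given by Parisi's formula [9]. The minimizer is a unique probability measure $\nu_\beta$ on $[0,1]$ [10]. If $\nu_\beta=\delta_0$, then $F=\ln2+\beta^2/2$.

(ii) $F'(\beta)=\beta(1-\int k\,d\nu_\beta)$. If $H_j$ is replaced by $(1+t)H_j$, the limit has derivative $\beta^2k_j(1-\int q^jd\nu_\beta)$ at $t=0$ [11].

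(iii) The support of $\nu_\beta$ contains $0$. It contains neither $1$ nor any $q>0$ with $\beta^2k''(q)<1$ [12].

Since $F'\le\beta$, the equality $F=\ln2+\beta^2/2$ holds exactly on an interval $[0,g_c]$. The largest possible gap is set by $g_{\max}=\lim\mathbb E\max H/\sqrt N=F'(\infty)\le\sqrt{2\ln2}$. We will see that $0<g_c<g_{\max}$.

Below, $\Phi$ is the standard normal distribution function. Brackets $\langle\cdot\rangle$ average over independent points of $S$, called replicas, and $\mathbb E_U$ averages over independent points from the uniform law $U$ on the cube. Subscripts, as in $K_{12}$ and $R_{12}$, refer to these points. A quantity is *negligible* if it is $O(e^{-cN})$ for some $c>0$. A property is *typical* if it fails with negligible probability.

We begin with gaps below the transition.

**Theorem 1.** *Let $\gamma\to\infty$, $\gamma/\sqrt N\to g\in[0,g_c)$ and $m\gamma^4s^2\to\alpha\in(0,\infty)$. Then*
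$$\lim\epsilon_g=\lim\epsilon_B=\Phi(-\sqrt\alpha).\tag{4}$$

For the cubic kernel and $\gamma=g\sqrt N$, the curve is $\Phi(-g^2\sqrt{6m/N})$. For any $p$ and $0<g<g_c$, no algorithm beats guessing from $o(N^{p-2})$ examples, because $\epsilon_B$ is monotone in $m$.

The derivation rests on two lemmas about the set $S$. The first is a form of the planting argument of Ref. [13]. The second is close to Chen's overlap bounds for Gibbs measures [14].

**Lemma 1.** *Let $\gamma/\sqrt N\to g<g_c$, and let $x^1,\dots,x^n$ be uniform on the cube, with $n$ fixed. If $0\le f\le1$ and $\mathbb Ef(B)$ is negligible, then so is $\mathbb Ef(B+\gamma\sum_l\Psi(x^l))$.*

*Proof.* Put $\ell(x)=e^{\gamma H(x)-\gamma^2/2}$. The law of $B+\gamma\Psi(x)$ has density $Z(B)=\mathbb E_U\ell$ with respect to that of $B$. The function $\ln Z$ is $\gamma$-Lipschitz, and its mean under the shifted law, given $x$, does not depend on $x$. By Gaussian concentration, under either law $\ln Z$ is typically within $\delta N$ of its mean, for every $\delta>0$.

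The unshifted mean is $o(N)$, because $g<g_c$. Hence an event $\{|\ln Z|\le o(N)\}$ has shifted probability $e^{-o(N)}$, and the shifted mean is $o(N)$ too. Thus $\mathbb E[Zf]\le e^{\delta N}\mathbb Ef+\mathbb E[Z;Z>e^{\delta N}]$ is negligible for small $\delta$. Iterate $n$ times. ∎

**Lemma 2.** *Let $\gamma$ be as in Theorem 1, and put $z=2^{-N}|S|/\Phi(-\gamma)$. There is an event $\mathcal G$ of probability $1-o(1)$, invariant under sign changes of the input coordinates, on which $z\to1$ uniformly. Conditionally on $\mathcal G$,*
$$\mathbb E\langle K_{12}\rangle\sim\gamma^2s^2,\qquad\mathbb E\langle K_{12}^2\rangle=O(s^2),\qquad\mathbb E\langle K_{12}K_{13}\rangle=O(\gamma^4s^4).\tag{5}$$

*Proof.* Call a tuple *spread* if its overlaps are at most $\eta$ in modulus, where $\eta$ is a small constant. For a spread tuple of $n\le3$ points, put $r=\max_{l<l'}|K_{ll'}|$. Relative to independent Gaussians, the fields $u_l=H(x^l)$ have density $\exp[\sum_{l<l'}K_{ll'}u_lu_{l'}+O(r^2(1+|u|^2))]$. Expanding and integrating over $u_l\ge\gamma$ gives
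$$\frac{\mathbb P(x^1,\dots,x^n\in S)}{\Phi(-\gamma)^n}=1+\bar\gamma^2\sum_{l<l'}K_{ll'}+O\big(\gamma^4r^2e^{C\gamma^2r}\big),\tag{6}$$
where $C\ge3$ and $\bar\gamma\sim\gamma$ is the mean of a Gaussian conditioned to exceed $\gamma$.

By (3), $\gamma^2|K|=O(\eta NR^2+1)$ on spread pairs. We fix $\eta$ so small that $\mathbb E_U[e^{2C\gamma^2r};\text{spread}]=O(1)$. Under $U$, all moments of $r/s$ are bounded. The variables $K_{12}$ and $K_{13}$ are independent, with mean $0$ and variance $s^2$, and $\mathbb E_UK_{12}K_{13}K_{23}=\sum\Lambda_\rho^3=O(s^4)$. Define
$$J_f=\Phi(-\gamma)^{-n}\,\mathbb E_U[f;\text{ the tuple is spread and lies in }S].$$
Since $\gamma^2s\to0$, Eq. (6) shows that $\mathbb EJ_1\to1$, and that $\mathbb EJ_f$ obeys the estimates (5) for the three functions there.

Next we show that $Y=z^2\langle1\{|R_{12}|>\eta\}\rangle$ is typically at most $e^{-cN}$. We use $1_S/\Phi(-\gamma)\le C\gamma\ell$. Pairs with $K\le\delta$ contribute at most $C\gamma^2e^{\gamma^2\delta-N\eta^2/2}$ to $\mathbb EY$. This is negligible for small $\delta$, and for $\delta=1$ if $g=0$.

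For $g>0$, put $W(x)=\mathbb E_U[\ell(y);K(x,y)>\delta]$, averaged over $y$ only. Take $\gamma'=g'\sqrt N$ with $g<g'<g_c$. For the teacher $B+\gamma\Psi(x)$,
$$W(x)\le e^{-\gamma(\gamma'-\gamma)\delta}\,Z\big(B+\gamma'\Psi(x)\big).$$
By Markov's inequality and Lemma 1 at $\gamma'$, the last factor is typically below $e^{\delta'N}$, for every $\delta'>0$. Hence $Y'=\mathbb E_U[\ell;W>e^{-c'N}]$ has negligible mean for some $c'>0$. Since $\mathbb E_U[\ell W]\le Z(e^{-c'N}+Y')$, Markov's inequality proves the claim.

Let $\mathcal B$ be the negligible event that $Y>e^{-cN}$ or $z>e^{cN/2}$. We have
$$\mathbb E\Big[\prod_l\ell(x^l);\mathcal B\Big]=e^{\gamma^2\sum_{l<l'}K_{ll'}}\;\mathbb P\Big(B+\gamma\sum_l\Psi(x^l)\in\mathcal B\Big).$$
For $|f|\le1$, Cauchy–Schwarz and Lemma 1 therefore make $\mathbb E[|J_f|;\mathcal B]$ negligible. Outside $\mathcal B$, $J_f$ differs negligibly from $z^n\langle f\rangle$. So $\mathbb E[z^n\langle f\rangle;\mathcal B^c]$ differs negligibly from $\mathbb EJ_f$.

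Taking $f=1$ and $n=1,2$ gives $z\to1$ in probability. Let $\mathcal G=\mathcal B^c\cap\{|z-1|\le\delta_N\}$, with $\delta_N\to0$ slowly. The three brackets in (5) are nonnegative, so their upper bounds follow.

For the lower bound, note that $\mathbb E[z\langle|H_p-k_p\gamma|\rangle]$ is the mean of $|H_p(x)-k_p\gamma|$ given $x\in S$, which is $O(1)$. Therefore, with probability tending to one,
$$\langle K_{12}\rangle=|\langle\Psi\rangle|^2\ge\frac{\langle H_p\rangle^2}{\sum_{|\rho|=p}B_\rho^2}=(1+o(1))\gamma^2s^2.\qquad∎$$

*Proof of Theorem 1.* We condition on $\mathcal G$, which changes every error probability by $o(1)$. Each $y^\mu$ is then marginally uniform. As in Ref. [15], we bound the information in the training set variationally.

Let $P_m$ be the law of the examples, and let $D$ denote relative entropy. Let $\mathcal N_t$ be the law of independent centered Gaussian weights with variances $1/(1+t\Lambda_\rho)$. Let $V_t$ be the $\mathcal N_t$-measure of the version space $\{B':B'\cdot\Psi(y^\mu)\ge\gamma\text{ for all }\mu\}$.

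On the version space, the posterior of $B$ is proportional to $1_{\mathcal G}z^{-m}\mathcal N_0$. Its relative entropy with respect to $\mathcal N_t$, conditioned on the version space, is nonnegative. Averaging this inequality gives
$$0\le D(P_m\|U^m)\le\mathbb E\ln V_t+\mathbb E\ln\frac{d\mathcal N_0}{d\mathcal N_t}(B)-m\ln\Phi(-\gamma)+o(m).\tag{7}$$

First take $t=0$. The version space is convex and lies at distance $\gamma|w|$ from the origin, so $V_0\le e^{-\gamma^2|w|^2/2}$. Thus (7) gives $\mathbb E|w|^2\le m+o(m)$. The Hebb vector $v=\sum_\mu\Psi(y^\mu)$ satisfies $w\cdot v\ge m$, and $\mathbb E|v|^2=m+o(m)$ by (5). Hence
$$\mathbb E|w-v|^2=o(m).\tag{8}$$

Now take $t=m\gamma^2$, so that $t^2s^2\sim\alpha m$ and $t\max\Lambda_\rho\to0$. The logarithm of $d\mathcal N_0/d\mathcal N_t$ is $\frac12\sum_\rho[t\Lambda_\rho B_\rho^2-\ln(1+t\Lambda_\rho)]$. Without conditioning, it has mean at most $t^2s^2/4$ and variance $t^2s^2/2$. Its mean given $\mathcal G$ is therefore at most $\alpha m/4+o(m)$.

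To bound $V_t$, add independent Gaussian noise of variance $\gamma^{-6}$ to the $m$ fields $B'\cdot\Psi(y^\mu)$, and lower their threshold to $\gamma-\gamma^{-2}$. The new event has probability at least $\Phi(\gamma)^mV_t$. Let $A$ be the covariance of the noisy fields $u$. Insert $\frac12u^TA^{-1}u\ge\gamma\sum u_\mu-\frac12\gamma^2\sum A_{\mu\mu'}$ into their density and integrate:
$$\ln V_t\le m\ln\Phi(-\gamma)+\frac{\gamma^2}2\Big(\sum_{\mu,\mu'}A_{\mu\mu'}-m\Big)-\frac12\ln\det A+o(m).\tag{9}$$

The diagonal entries of $A$ equal $\sum_\rho\Lambda_\rho/(1+t\Lambda_\rho)+\gamma^{-6}=1-(\alpha+o(1))\gamma^{-2}$. Expanding in the monomials $y_\rho$ shows that $\langle A_{12}\rangle\le\langle K_{12}\rangle$ and $\langle A_{12}^2\rangle\le\langle K_{12}^2\rangle$. By (5), the off-diagonal entries of a row then have mean sum at most $(\alpha+o(1))\gamma^{-2}$. So the second term of (9) has mean at most $o(m)$.

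Also $\mathbb E\operatorname{tr}(A-I)^2=O(m\gamma^{-4})$, and $\ln a\ge(a-1)-C(a-1)^2\ln\gamma$ for $a\ge\gamma^{-6}$. Hence $\mathbb E\ln\det A\ge-o(m)$. Equation (7) becomes
$$\sum_{j<m}D_j=D(P_m\|U^m)\le\frac{\alpha m}4+o(m),\tag{10}$$
where $D_j=D(P_{j+1}\|P_j\otimes U)$. This is the mutual information between the test point and $j$ examples, so it is nondecreasing in $j$.

We now show that the Hebb field $T=\gamma^2\sum_\mu K_{0\mu}$ exhausts this information. Let $P=P_{m+1}$ be the true law, and let $P^0=P_m\otimes U$ be the law with an independent uniform test point. Under $P$, Eq. (5) gives $\mathbb ET\to\alpha$ and $\mathbb ET^2=O(1)$.

Under $P^0$, given $B$ and $y^0$, the terms of $T$ are independent. Their conditional moments behave as follows.

- The sum of the means has mean square at most $m^2\gamma^4\max\Lambda_\rho\,\mathbb E\langle K_{12}\rangle=O(\gamma^{-2})$.
- The sum of the second moments has mean $m\gamma^4s^2\to\alpha$ and vanishing variance. Indeed, $R_{12}\to0$ by (5), so $\sqrt NR_{01}$ and $\sqrt NR_{02}$ become independent Gaussians. By the recurrence and (2), $K/s$ tends to a Hermite polynomial in $\sqrt NR$, and its moments are bounded.
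- The sum of the fourth moments has mean $O(1/m)$.

By Lyapunov's theorem, $T$ tends under $P^0$ to a centered Gaussian of variance $\alpha$.

Let $T_b$ be $T$ clipped to $[-b,b]$, and let $P^b\propto e^{T_b}P^0$. As $N\to\infty$ and then $b\to\infty$,
$$0\le D(P\|P^b)=D_m-\mathbb E_PT_b+\ln\mathbb E_{P^0}e^{T_b}=D_m-\frac\alpha2+o(1).\tag{11}$$
So $\liminf D_m\ge\alpha/2$ for every $\alpha$, and Fatou's lemma turns (10) into an equality. Compare this equality at $\alpha$ and at $\alpha'>\alpha$. Monotonicity of $D_j$ gives $(\alpha'-\alpha)\limsup D_m\le(\alpha'^2-\alpha^2)/4$. Hence $D_m\to\alpha/2$. By (11) and Pinsker's inequality, the total variation distance between $P$ and $P^b$ vanishes in the same double limit.

Under $P^b$, the likelihood ratio of the two labels at an input $x$ is $e^{2T_b(x)}$, because $T$ is odd. The optimal rule is thus $\operatorname{sign}T$. In the limit, $T$ is Gaussian with mean and variance $\alpha$, so the error is $\Phi(-\sqrt\alpha)$. Finally, (3) and (8) give
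$$\mathbb E_{P^0}\big(\gamma^2w\cdot\Psi(y^0)-T\big)^2\le\gamma^4\max_\rho\Lambda_\rho\,\mathbb E|w-v|^2\to0.$$
Since $dP^b/dP^0\le e^{2b}$, the SVM has the same limiting error. ∎

Nothing in Eq. (4) announces a transition. There is, however, room for wider gaps.

**Lemma 3.** *We have $0<g_c<g_{\max}$. If $p\ge5$, then $g_c\ge1$.*

*Proof.* We use the Gaussian and binomial tail bounds
$$\mathbb P(x,y\in S)\le e^{-\gamma^2/(1+K)},\qquad U(|R|\ge t)\le2e^{-Nt^2/2}.\tag{12}$$
For $\gamma=g\sqrt N$, they give $\mathbb Ez^2=e^{o(N)}$ whenever $g^2t^p/(1+t^p)\le t^2/2$ on $[0,1]$. This holds for $g^2=1/2$, and for $g=1$ if $p\ge5$. Then $z\ge1/2$ with probability $e^{-o(N)}$, by the Paley–Zygmund inequality. Concentration forces $F(g)=\ln2+g^2/2$.

For $g<g_c$, Lemma 1 shows that adding $\gamma K(x,\cdot)$ to $H$ does not change the limit of $\max H/\sqrt N$. For small $\delta$, the Hamming ball of radius $2\delta N$ around $x$ contains $e^{cN\delta\ln(1/\delta)}$ points at mutual distance at least $\delta N$. Sudakov's inequality for these points gives $g_{\max}\ge g\,k(1-4\delta)+c\delta\sqrt{\ln(1/\delta)}$. Let $g\uparrow g_c$ and take $\delta$ small. ∎

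As the next problem, we take $\gamma=g\sqrt N$ with $g_c<g<g_{\max}$. We assume that the kernel is *generic*, meaning that $\sum_{j:k_j>0}1/j=\infty$. An example is $k(t)\propto\sinh t-t$. Let $\beta$ solve $F'(\beta)=g$; the proof will show that it is unique. Put $\nu=\nu_\beta$ and $\zeta=\nu(\{0\})$. By (i) and (iii), $0<\zeta<1$, and the support of $\nu$ has a smallest positive point $q_0$. Define
$$U_m=\prod_{n=1}^m\Big(1-\frac{1-\zeta}n\Big)=\frac{\Gamma(m+\zeta)}{\Gamma(\zeta)\,m!}\sim\frac{m^{\zeta-1}}{\Gamma(\zeta)}.\tag{13}$$

**Theorem 2.** *Let $k$ be generic, $g_c<g<g_{\max}$, and $m$ fixed. Then $\limsup_N\epsilon_g\le U_m$. For every threshold $0<\theta<k(q_0)$, the error of the rule $\operatorname{sign}(w\cdot\Psi(x)-\theta)$ tends to $U_m/2$.*

The mechanism is that $S$ condenses into mutually orthogonal clusters, and $U_m$ is the probability that the test point lies in a cluster not yet seen. Power laws from unseen clusters are known in models that postulate a Zipf law for the data [16]. Here the law comes from a structureless random teacher, and its exponent varies with the gap.

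We will derive Eq. (13) from the Ghirlanda–Guerra identities, which are known for generic Gibbs measures [17]. Two additional steps are needed, because $S$ has a sharp boundary and because $H$ has only odd degrees.

*Proof.* Let $G$ be the Gibbs measure at $\beta$. By (ii), concentration and Chernoff's bound, a sample from $G$ typically satisfies, for any $\delta>0$,
$$\Big|\frac H{\sqrt N}-g\Big|\le\delta,\qquad\Big|\frac{H_j}{\sqrt N}-\beta k_j\Big(1-\int q^jd\nu\Big)\Big|\le\delta.\tag{14}$$
Put $\Sigma=F(\beta)-\beta g\ge\beta(g_{\max}-g)>0$. Applying (14) at inverse temperatures where $F'$ slightly exceeds $g$ shows that typically $|S|\ge e^{N(\Sigma-\delta)}$.

We smooth the boundary of $S$ with the weights
$$\omega(x)=(1+e^{-Lu})^{-1},\qquad u=\sqrt N\,(H(x)-\gamma),\qquad\beta\le L\le N.$$
From now on, brackets refer to these weights. We have $\omega\le\min(1,e^{\beta u})$ and $\sum\omega\ge|S|/2$. So the smoothed measure is typically at most $e^{\delta N}G$, for every $\delta>0$, and typical properties of $G$ remain typical. Each point also typically has mass below $e^{-N\Sigma/2}$. Counting the points in a Hamming ball shows that $|R_{12}|\le q_*$ is typical, for some $q_*<1$.

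Put $\psi=d\ln\omega/du=L(1-\omega)$, and let $f$ be a bounded function of $n$ replicas. Integrate $\mathbb E\langle fH_j(y^1)\rangle$ by parts and use (14). For $k_j>0$, this gives
$$\beta\Big(1-\int q^jd\nu\Big)\mathbb E\langle f\rangle=\mathbb E\Big\langle f\Big(\psi_1+\sum_{l=2}^n\psi_lQ_j(R_{1l})-n\psi_{n+1}Q_j(R_{1,n+1})\Big)\Big\rangle+o(1).\tag{15}$$
The case $n=1$, $f=1$, $j=p$ yields $\mathbb E\langle\psi\rangle\le C$, uniformly in $L$. Since $|\omega-1_S|\le2\omega(1-\omega)$, the mean total variation distance between the smoothed and sharp measures is
$$O(1/L).\tag{16}$$
We may therefore compute with $L=N$.

The terms of (15) that contain $Q_j$ add up to at most $2nCq_*^j+o(1)$ in modulus. Letting $j\to\infty$ after $N\to\infty$, and using $\nu(\{1\})=0$, we obtain
$$\mathbb E\langle f\psi_1\rangle=\beta\,\mathbb E\langle f\rangle+o(1).$$
By symmetry, every $\psi_l$ in (15) can be replaced by $\beta$. Any subsequential limit of the overlap array thus satisfies
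$$n\,\mathbb E[f\phi(R_{1,n+1})]=\mathbb Ef\int\phi\,d\nu+\sum_{l=2}^n\mathbb E[f\phi(R_{1l})]\tag{17}$$
for $\phi(q)=q^j$ with $k_j>0$. By the Müntz–Szász theorem and bounded convergence, (17) holds for all bounded measurable $f$ and all bounded measurable odd $\phi$.

In particular, $g$ determines $\int k\,d\nu=\mathbb Ek(R_{12})$, and then $\beta$ by (ii). This argument did not use $g>g_c$, so $F'$ is strictly increasing as long as it is below $g_{\max}$.

We next show that the limiting overlaps are nonnegative, using Panchenko's idea of duplicating replicas [18]. Suppose that the lowest point of their support is $-a<0$. Fix a small $\delta>0$, and call two replicas *close* if their overlap is at least $a+\delta$. The indicator of closeness agrees almost surely with an odd function. So (17) applies to it, with $b=\nu([a+\delta,1])<1$.

Consider an event of positive probability that confines each overlap of replicas $1,\dots,n$ to an interval, and on which replica $n$ is close to none of the others. By (17), its conditional probability of being close to no other among the first $n'$ replicas is $\prod_{i=n}^{n'-1}(1-b/i)$, of order $n'^{-b}$. By exchangeability, the expected number of indices in $\{n,\dots,n'\}$ that can play this role is of order $n'^{1-b}$, which diverges. Hence, for any $M$, there are with positive probability $M$ copies of replica $n$, no two close, that all obey its constraints.

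Suppose now that, with positive probability,
$$R_{12}<-a+\delta,\qquad R_{13},R_{23}\le a,\qquad R_{13}+R_{23}<-3\sqrt\delta.$$
Restrict to a product of intervals within this event. Make $M$ copies of replica 1, and then $M$ copies of replica 2. Represent the replicas by unit vectors, and let $v_1,v_2$ be the means of the two groups. Then $|v_1+v_2|^2\le4\delta+2/M$. But the inner product of $v_1+v_2$ with replica 3 is below $-3\sqrt\delta$, which is impossible for large $M$.

Let $\phi$ clip its argument to $[-a,a]$. We have shown that $\phi(R_{13})+\phi(R_{23})\ge-3\sqrt\delta$ almost surely on $\{R_{12}<-a+\delta\}$, since the sum is nonnegative if either overlap exceeds $a$. By (17), the conditional mean of this sum given $R_{12}$ is $\int\phi\,d\nu+\phi(R_{12})$, which is at most $-a\zeta+\delta$ on the same event. For small $\delta$ this is a contradiction.

The overlaps are therefore nonnegative, and (17) holds for all bounded measurable $\phi$. Panchenko's theorem [18] states that an exchangeable positive semidefinite array with these identities is ultrametric: $R_{23}\ge\min(R_{12},R_{13})$ almost surely. So $R>0$ is an equivalence relation, and its classes are the clusters. By (17), the test point shares its cluster with no example with probability $U_m$.

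It remains to evaluate the SVM. Write $w=\sum_\mu\alpha^\mu\Psi(y^\mu)$ with $\alpha^\mu\ge0$. The limiting Gram matrix $k(R_{\mu\mu'})=\int_0^11\{k(R_{\mu\mu'})>t\}\,dt$ is positive definite. Indeed, each integrand is the matrix of an equivalence relation, and it is the identity for $t>k(q_*)$. The $\alpha^\mu$ are therefore continuous functions of the Gram matrix there, and
$$w\cdot\Psi(y^0)\to\Delta=\sum_\mu\alpha^\mu k(R_{0\mu})\quad\text{in law.}$$

If the test cluster is unseen, then $\Delta=0$. If it contains an example, the margin constraint of that example forces the $\alpha^\mu$ in the cluster to sum to at least one. Then $\Delta\ge k(q_0)$, and the prediction is correct with or without the threshold. On unseen clusters the thresholded rule outputs $-1$, while the label is a fair coin. ∎

By (ii), the exponent satisfies
$$1-g/\beta\le1-\zeta\le(1-g/\beta)/k(q_0).$$
It vanishes as $g\downarrow g_c$, since then $\beta\to g_c$ while (iii) keeps $q_0$ away from zero.

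Theorem 2 leaves open whether the small overlaps between different clusters carry information about the label. For kernels of high degree, we can show that they do not.

**Theorem 3.** *For every $\beta_0$ there is a $p_0$ with the following property. In the setting of Theorem 2, if $p\ge p_0$ and $\beta\le\beta_0$, then for every fixed $m$*
$$\lim\epsilon_g=\lim\epsilon_B=U_m/2.\tag{18}$$

For $\beta_0>\sqrt{2\ln2}$, this covers an interval of gaps above $g_c$, by the strict monotonicity of $F'$. The proof adapts Talagrand's cavity method for well separated clusters [19].

*Proof.* Take $p$ so large that $0.99^p\le0.005$. By (12), the expected number of pairs in $\{H\ge0.999\sqrt N\}$ with $|R|\ge0.9$ and $R\le0.99$ is at most
$$\exp N\big(\ln4-0.405-0.998/1.005+o(1)\big),$$
which is negligible. Since $g>1$ by Lemma 3, replicas typically lie in this level set.

Let the brackets refer either to $G$, with $\psi=L=\beta$, or to the smoothed measure with a fixed $L$. Split off the last spin:
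$$x=(\bar x,\tau),\qquad\sqrt NH(x)=h_0(\bar x)+\tau h(\bar x).$$
The fields $h_0$ and $h$ are independent. The covariance of $h$ is $\mathcal C=c_N\sum_jjk_jQ_{j-1}$, with the polynomials taken in dimension $N-1$. In particular, $\max|h|\le\delta N$ is typical for every $\delta>0$.

Put $\bar R=\bar x\cdot\bar y/N$ and $X=|\bar R|\,1\{|\bar R|\le0.95\}$. For $|\bar R|\le0.95$ and large $N$, Eq. (2) gives
$$|\mathcal C|\le\delta_p(X^2+1/N),\qquad\delta_p=C\max_{j\ge p}j^2\,0.96^j,$$
with an absolute constant $C$.

Typically, any two points of $\{h_0\ge0.9995N\}$ have $|\bar R|<0.91$ or $\bar R>0.98$. The second relation is then an equivalence relation, by the triangle inequality. Put all other points into one further class, and use the trivial partition in the atypical case. The partition depends only on $h_0$.

Let $h'$ be an independent copy of $h$ on each class, and replace $h$ by $\sqrt t\,h+\sqrt{1-t}\,h'$. Typically this changes the weights by factors below $e^{\delta N}$, so typical properties persist, uniformly in $t$. Only covariances between different classes depend on $t$. For a function $f$ of $n$ replicas, Gaussian interpolation gives
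$$\frac d{dt}\mathbb E\langle f\rangle_t=\mathbb E\Big\langle f\Big(\sum_{l<l'\le n}d_{ll'}-n\sum_{l\le n}d_{l,n+1}+\frac{n(n+1)}2d_{n+1,n+2}\Big)\Big\rangle_t.$$
Here $d_{ll'}=\tau_l\tau_{l'}\psi_l\psi_{l'}\mathcal C_{ll'}$ for replicas in different classes, and $d_{ll'}=0$ otherwise. For nonnegative functions, Gronwall's inequality then bounds the average at any $t$ by a constant times the average at $t=1$, up to a negligible term.

Suppose that $f$ does not depend on $\tau_1$, and vanishes unless $|\bar R_{1l}|\le0.95$ for all $2\le l\le n$. Then $\mathbb E\langle\tau_1f\rangle_0$ vanishes up to atypical terms, since we can reverse $h'$ on the class of replica 1. Integrating over $t$ yields
$$|\mathbb E\langle\tau_1f\rangle|\le\kappa\max_{l<l'\le n+2}\mathbb E\big\langle|f|\,(X_{ll'}^2+1/N)\big\rangle+\|f\|_\infty e^{-cN},\tag{19}$$
where $\kappa=2n^2L^2\delta_p\exp[2(n+2)^2L^2\delta_p]$.

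We first use (19) with $n=2$. Assume that $X\le\eta$ is typical, with $\kappa\eta\le1/4$. Let $N^{-1/2}\le\lambda\le\lambda_0$, where the constant $\lambda_0$ is small enough that atypical terms remain negligible after multiplication by $e^{\lambda_0N}$. Put $\mathcal M=\mathbb E\langle\cosh\lambda NX\rangle$.

By symmetry between sites, the prefactor $R$ in $\mathbb E\langle R\sinh(\lambda NR);|R|\le0.95\rangle$ may be replaced by $\tau_1\tau_2$. Changing $R$ to $\bar R$ on both sides costs $O(\lambda\mathcal M)$. We apply (19), together with the inequality $a(X)b(X')\le a(X)b(X)+a(X')b(X')$ for increasing nonnegative $a,b$. The result is
$$\mathbb E\langle X\sinh\lambda NX\rangle\le\tfrac12\mathbb E\langle X\cosh\lambda NX\rangle+O(\lambda\mathcal M).$$
Since $Xe^{-\lambda NX}\le\lambda$, this gives $\mathbb E\langle X\cosh\lambda NX\rangle\le C\lambda\mathcal M$. At least half of $\mathcal M$ thus comes from $X\le2C\lambda$, and
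$$\mathbb E\langle\cosh\lambda NX\rangle\le2e^{2C\lambda^2N}.\tag{20}$$

Choose $p_0$ so that $\kappa\le1/4$ for $L=\beta_0$. Then (20) holds for $G$, with $\eta=1$. Taking $\lambda$ small shows that $X\le\eta$ is typical for every $\eta>0$. This property passes to the smoothed measure, so (20) holds for that measure at every fixed $L$. With $\lambda=N^{-1/2}$, we get $\mathbb E\langle X^4\rangle=O(N^{-2})$.

Now let $\pi$ be the density, with respect to $U^{m+1}$, of the replicas $y^0,\dots,y^m$ of the smoothed measure, averaged over the teacher. Let $\chi$ indicate that $|R_{0\mu}|\le0.95$ for all $\mu\ge1$, and define $\bar\chi$ likewise with $\bar R$. Typically $\chi=\bar\chi$.

Apply (19), with $y^0$ as the first replica, to
$$f=\bar\chi\,\mathbb E[\tau_0\mid\text{all other spins of }y^0,\dots,y^m].$$
Its left side is $\mathbb E\langle f^2\rangle$, so Cauchy–Schwarz gives $\mathbb E\langle f^2\rangle=O(N^{-2})$. If $\pi'$ denotes $\pi$ with $\tau_0$ reversed, then
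$$\mathbb E_U\,\bar\chi\big(\sqrt\pi-\sqrt{\pi'}\big)^2\le\mathbb E_U\,\bar\chi\frac{(\pi-\pi')^2}{\pi+\pi'}=2\,\mathbb E\langle f^2\rangle=O(N^{-2}).$$
Sum over the $N$ sites and apply the Poincaré inequality on the cube. It follows that $\chi\sqrt\pi$ is within $O(N^{-1/2})$ in $L^2$ of a function that does not depend on $y^0$. The same then holds for $\chi\pi$ in $L^1$.

On the event $\chi=1$, the label is therefore asymptotically independent of the test input and the examples. Every rule errs on half of this event, up to $o(1)$. By (16), letting $L\to\infty$ after $N\to\infty$ transfers this conclusion, and the convergence $X\to0$, to the sharp measure.

In the limit, $\chi=1$ is thus the event that the test cluster is unseen, which has probability $U_m$. Outside it the SVM makes no errors, by the proof of Theorem 2. This proves (18). ∎

We have not treated the critical gap $g=g_c$, kernels with even degrees, or polynomial kernels beyond the transition. For generic kernels outside the range of Theorem 3, the SVM without a threshold is shown only to satisfy the upper bound $U_m$. We expect Eq. (18) to hold there as well.
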